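# Deep LipsAM: Soft-Thresholding Through a Fixed Tapered, Overlapping STFT Approximates Every Odd Nonexpansive Map of Continuous-Time Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonexpansive amplitude modifier (AM) can only attenuate time-frequency bins, and it neither reads nor changes their phases. We show that depth removes these restrictions without raising the certified Lipschitz constant. Fix a continuous-time Parseval short-time Fourier transform (STFT) with overlapping frames. Its window must be no longer than the reciprocal of the bin spacing and must satisfy a mild taper condition; the tight Hann window qualifies at any overlap. Then cascades of STFT soft-thresholding approximate every odd nonexpansive map of $L^2(\mathbb R)$, uniformly on compact sets. Each stage acts on one bin and its conjugate, and no linear layer is learned. The central step shows that products of binary time-frequency masks are strongly dense among all linear contractions. Any prescribed accuracy is retained at sufficiently high compatible sampling rates, whereas universality fails at each fixed rate. We give no upper bound on the depth.

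## 1. Introduction

Lipschitz bounds support robustness certificates for deep neural networks (DNNs) [1] and convergence proofs for Plug-and-Play (PnP) algorithms [2, 3]. They are usually enforced layer by layer, so it matters which mappings remain available under that constraint. Anil et al. [4] proved a universality theorem for scalar outputs. The vector-valued Euclidean case was recently settled by Goujon [5] and by Murari et al. [6]. These constructions choose their weight matrices freely under a norm constraint.

Audio networks often have much less freedom. Their transform is a fixed STFT, and only its amplitudes are modified. Matsumoto et al. introduced the Lipschitz-continuous amplitude modifier, *LipsAM* [7], and later characterized it and obtained a convergent PnP algorithm [8]. What such a model can compute is a separate question. A single mask has well-studied performance ceilings [9]. Repeated synthesis and analysis does alter phases [10], but a nonexpansive LipsAM dissipates energy whenever it changes the signal. It is therefore unclear whether a cascade can approximate even a delay or a polarity inversion.

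Here we determine the closure of these cascades for continuous-time signals and the windows in Assumption 4. Our contributions are as follows:

1. Products of binary masks approximate every linear contraction (Theorem 10).
2. Soft-thresholding cascades approximate exactly the odd nonexpansive maps (Theorem 11).
3. Universality fails at a fixed sampling rate, but every accuracy is attained at high enough compatible rates (Example 3 and Corollary 12).
4. With one output gain, these cascades approach the least mean squared error of all $L$-Lipschitz estimators for sign-symmetric data with finite second moments (Corollary 13).

The proof uses ideas from quantum Zeno dynamics: slowly varying projections transport vectors with little loss [11], loops of projections produce rotations [12], and compression can enlarge a Lie algebra of controls [13]. Almost lossless transport by specially designed subspaces also appears in [14]. In our problem, the subspaces form a prescribed discrete family. The main task is to build sufficiently fine loops from that family and to prove that they generate all rotations.

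**Notation:** Hilbert spaces are real and separable unless complexified. $P_W$ is the orthogonal projection onto $W$, and $u\wedge v=uv^*-vu^*$. The finite-rank skew-adjoint operators with range in $E$ form $\mathfrak{so}(E)$. Real polynomials in $s$ of degree at most $k$ form $\Pi_k$. A *contraction* is a linear operator of norm at most one.

## 2. Preliminary

### 2.1. Nonexpansive Mappings

A mapping $\mathcal F$ is *nonexpansive* if $\mathrm{Lip}(\mathcal F)\le1$, and *odd* if $\mathcal F(-x)=-\mathcal F(x)$. For nonexpansive mappings, pointwise convergence is equivalent to uniform convergence on compact sets, and composition is jointly continuous. Closures of sets of mappings refer to this convergence. For linear operators, it is strong convergence.

### 2.2. Cascades of Amplitude Modifiers

Let $H=L^2(\mathbb R;\mathbb R)$, and scale time so that the bin spacing is one. Let the hop $a$ and the window length $\ell$ satisfy $0<a\le\ell\le1$. The window $g$ is continuous on $[0,\ell)$, positive on $(0,\ell)$, zero outside $[0,\ell)$, and satisfies $\sum_n g(t-na)^2=1$. Define

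$$
\gamma_{n,m}(t)=g(t-na)e^{2\pi im(t-na)},\qquad (Gx)_{n,m}=\int x\,\overline{\gamma_{n,m}} .
$$

Parseval's identity in each frame gives $G^*G=\mathrm{Id}$, where $G^*z=\operatorname{Re}\sum z_{n,m}\gamma_{n,m}$.

An AM is a mapping $\mathcal D_{\mathcal A}(z)=\mathcal A(|z|)\odot\operatorname{sign}(z)$. It is nonexpansive if $\mathcal A$ is nonexpansive and $0\le\mathcal A(r)\le r$ element-wise [7, Theorem 4]; the proof applies unchanged to square-summable sequences. For such $\mathcal A$, we call $G^*\mathcal D_{\mathcal A}G$ a *stage*. A finite composition of stages is a *LipsAM cascade*. Every such cascade is odd and nonexpansive.

We need only the stage that soft-thresholds the bins $(n,\pm m)$ at a level $\tau\ge0$:

$$
\Theta_{n,m,\tau}(x)=x-\sum_{m'\in\{m,-m\}}\operatorname{clip}_\tau\big((Gx)_{n,m'}\big)\gamma_{n,m'},
\tag{1}
$$

where $\operatorname{clip}_\tau(z)=\min(|z|,\tau)\operatorname{sign}(z)$. This is LipsAM-RE of [7] with a constant residual estimator. A finite composition of these stages is a *threshold cascade*.

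A sampling rate $\rho\in\mathbb N$ is *compatible* if $a\rho$ is an integer. We identify sampled signals with step functions on the grid $\mathbb Z/\rho$. Sampling the atoms and taking $m$ modulo $\rho$ gives the usual digital Parseval STFT.

## 3. Proposed Method

We first identify three obstructions. We then construct rotations from projections, apply them to the STFT, and finally treat nonlinear targets.

### 3.1. LipsAM Cascades Are Not Always Universal

**Example 1 (No overlap).** If $a=\ell$, a signal supported in one frame stays in that frame, because zero bins remain zero. A delay cannot be approximated.

**Example 2 (Hidden symmetry).** Take the rectangular window with $\ell=1$ and $a=1/2$. Let $J$ reverse time within each interval $[j/2,(j+1)/2]$. A change of variables gives $(GJx)_{n,m}=(-1)^m\overline{(Gx)_{n,m}}$. This operation on coefficients commutes with every AM, so every cascade commutes with $J$.

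**Example 3 (Fixed sampling rate).** Let $x\ne0$ be a sampled signal of finite length, and let $c$ be the smallest nonzero magnitude in its digital STFT. Every digital LipsAM cascade $\mathcal C$ satisfies

$$
\|\mathcal C(x)-x\|\le c/2\qquad\text{or}\qquad\|\mathcal C(x)\|^2\le\|x\|^2-c^2/8 .
$$

In particular, $-x$ cannot be approximated.

*Proof.* The intermediate signals satisfy $x_0=x$ and $x_{k+1}=G^*((1-w_k)\odot Gx_k)$ with $0\le w_k\le1$. Hence

$$
\|x_{k+1}-x\|\le\|x_k-x\|+\|w_k\odot Gx\|_1,\qquad
\|x_k\|^2-\|x_{k+1}\|^2\ge\sum w_k|Gx_k|^2 .
$$

While $\|x_k-x\|\le c/2$, the last sum is at least $(c/4)\|w_k\odot Gx\|_1$. Leaving this ball therefore costs energy at least $c^2/8$, which later stages cannot restore. ∎

*Can a cascade avoid this loss when the bins extend to arbitrarily high frequencies?* We show that it can under the following condition.

**Assumption 4.** The STFT in Section 2.2 satisfies:

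1. $a<\ell$;
2. $g(t)\ge ct^\kappa$ on $(0,a]$ for some $c>0$ and some integer $\kappa\ge0$;
3. $g(t)\ne g(a-t)$ for some $t\in[0,a]$.

Given the first condition, the third is automatic when $g(0)=0$. The assumption thus holds for the Parseval-tight windows made from the Hann, sine, and Blackman windows, for every $a<\ell$, with or without zero padding.

### 3.2. Lossless Rotations from Projections

Let $\mathfrak S$ be a closed semigroup of contractions containing $\mathrm{Id}$. Call a closed subspace $W$ *accessible* if $P_W\in\mathfrak S$. Von Neumann's theorem states that $(P_WP_{W'})^n\to P_{W\cap W'}$ strongly. Taking decreasing limits shows that countable intersections of accessible subspaces are accessible.

For accessible $W$, define

$$
\mathfrak g(W)=\{\Omega\in\mathfrak{so}(W): e^{t\Omega}P_W\in\mathfrak S\text{ for all }t\in\mathbb R\}.
$$

The product formulas for sums and commutators of matrices show that this is a Lie algebra. Since $\mathfrak S$ is closed, an inclusion $\mathfrak{so}(E)\subset\mathfrak g(W)$ persists under limits of finite-dimensional pairs $(E,W)$ of fixed dimensions.

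**Lemma 5.** Let $W$ be accessible, and let $E,E'\subset W$ be finite-dimensional.

(a) If $W'\subset W$ is accessible and $P=P_{W'}$, then $P\mathfrak g(W)P\subset\mathfrak g(W')$. In particular, $\mathfrak{so}(E)\subset\mathfrak g(W)$ implies $\mathfrak{so}(PE)\subset\mathfrak g(W')$.

(b) If $y\ne0$ and $y\wedge v_j\in\mathfrak g(W)$ for all $j$, then $\mathfrak{so}(\operatorname{span}\{y,v_j\})\subset\mathfrak g(W)$.

(c) If $\mathfrak{so}(E)\subset\mathfrak g(W)$, $\Omega\in\mathfrak g(W)$, and $\operatorname{rank}\Omega<\dim E$, then $\mathfrak{so}(E+\Omega E)\subset\mathfrak g(W)$.

(d) If $\mathfrak{so}(E),\mathfrak{so}(E')\subset\mathfrak g(W)$, both dimensions are at least three, and $E\not\perp E'$, then $\mathfrak{so}(E+E')\subset\mathfrak g(W)$.

(e) Suppose that the ambient space is infinite-dimensional and some hyperplane is accessible. If accessible subspaces $W_i$ satisfy $P_{W_i}\to\mathrm{Id}$ and $\mathfrak g(W_i)=\mathfrak{so}(W_i)$, then $\mathfrak S$ contains every contraction.

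*Proof.* Part (a) follows from $(Pe^{t\Omega/n}P)^n\to e^{tP\Omega P}P$. For (b), use $[y\wedge v,y\wedge v']=-\|y\|^2v\wedge v'$ for $v,v'\perp y$.

For (c), choose $0\ne y\in E\cap\ker\Omega$. Then $[\Omega,y\wedge x]=y\wedge\Omega x$ for $x\in E$, and (b) applies.

For (d), choose $x\in E$ with $u=P_{E'}x\ne0$. If $0\ne v\in E'$ is orthogonal to $u$, then $u\wedge v$ sends $x$ to a nonzero multiple of $v$, and $v$ to a nonzero multiple of $u$. Repeated use of (c) therefore adjoins all of $E'$.

For (e), every finite-rank rotation $e^\Omega$ is the limit of $e^{P_{W_i}\Omega P_{W_i}}P_{W_i}$. These rotations take any finite orthonormal family to any other of the same size. Thus all hyperplanes, and hence all closed subspaces, are accessible. Given a contraction $A$ and a finite-dimensional subspace $X$, choose an isometry $U$ of the ambient space into $(AX)^\perp$. The map $A+U(\mathrm{Id}-A^*A)^{1/2}$ is isometric on $X$, so it agrees there with a rotation. Following that rotation by $P_{AX}$ reproduces $A$ on $X$. ∎

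In Section 3.3, deleting bin $m$ will force a polynomial to contain the factor $1+s^2/m^2$. The next lemma shows that a bounded number of these discrete factors can imitate a continuous perturbation. Let $\mathbb M\subset\mathbb N$ be an infinite set with bounded gaps.

**Lemma 6.** For every $d\ge1$, there is $r=r(d)$ with the following property. For each $h\in\operatorname{span}\{s^2,s^4,\dots,s^{2d}\}$ and all large $R$, there is a product $q_{R,h}$ of $r$ distinct factors $1+s^2/m^2$, $m\in\mathbb M$, such that, as $R\to\infty$,

$$
q_{R,0}\to1,\qquad \frac{q_{R,h}-q_{R,0}}{\varepsilon}\to h,\qquad\text{where }\varepsilon=R^{-2d-1}.
$$

*Proof.* Put $\Psi_j(x)=\sum_{i=1}^dx_i^{-2j}$ for $1\le j\le d$. The Jacobian of $\Psi$ at $x^*=(2,\dots,d+1)$ is a rescaled Vandermonde matrix, so $\Psi$ is locally invertible there. Rescale a local solution by $R$ and round its entries to $\mathbb M$. For a fixed small $c>0$ and any $|e_j|\le cR^{-2j}$, this gives distinct $m_1,\dots,m_d\in\mathbb M\cap[R,(d+2)R]$ with

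$$
\sum_i m_i^{-2j}=R^{-2j}\Psi_j(x^*)+e_j+O(R^{-2j-1}),\qquad j\le d.
$$

At the next scale $R'=R^{1+1/(4d)}$, we have $(R')^{-2j}\ge R^{-2j-1/2}$. Another $d$ integers at that scale can therefore cancel the rounding errors. Continue until the scale exceeds $R^{d+1}$. The number of rounds depends only on $d$, and different rounds use disjoint integers.

The power sums $\pi_j=\sum m^{-2j}$ of all $r$ selected integers satisfy

$$
\pi_j=\pi_j^R+e_j+O(R^{-2d-2})\quad(j\le d),\qquad \pi_j=O(R^{-2d-2})\quad(j>d),
$$

where $\pi_j^R\to0$ does not depend on $e$. By Newton's identities, $\prod(1+s^2/m^2)$ is a polynomial function of $\pi_1,\dots,\pi_r$. Its linear part at zero is $\sum_j(-1)^{j+1}\pi_js^{2j}/j$. For $h=\sum h_js^{2j}$, take $e_j=(-1)^{j+1}jh_j\varepsilon$. ∎

**Lemma 7.** Let $k\ge11$ and $n=k+1+2r(k)$. Identify $\Pi_n$ with a subspace of the ambient space by any linear injection. Suppose that all $\Pi_j$, $j\le n$, and all $\{p\in\Pi_n:p(im)=0\}$, $m\in\mathbb M$, are accessible. Then there is an orthogonal decomposition

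$$
\Pi_k=E\oplus E',\qquad \mathfrak{so}(E),\ \mathfrak{so}(E')\subset\mathfrak g(\Pi_k),
\tag{2}
$$

where $\dim E\ge5$, and either $E'=0$ or $\dim E'\ge5$.

*Proof.* **Step 1: loops.** For $p\in\Pi_k$ and $1\le j\le k$, define

$$
B_jp=(\mathrm{Id}-P_{\Pi_k})(s^{2j}p),\qquad \Omega_j=B_1^*B_j-B_j^*B_1 .
$$

We show that $\Omega_j\in\mathfrak g(\Pi_k)$. Apply Lemma 6 with $d=k$ and $h=\alpha s^2+\beta s^{2j}$. The subspace $q_{R,h}\Pi_k$ is accessible, since it is cut out of $\Pi_{k+2r}$ by $r$ conditions $p(im)=0$. It is the graph over $q_{R,0}\Pi_k$ of an operator $\varepsilon X$ into the orthogonal complement, and $X\to\alpha B_1+\beta B_j$.

The map $\iota_X=(\mathrm{Id}+\varepsilon X)(\mathrm{Id}+\varepsilon^2X^*X)^{-1/2}$ is an isometry onto this graph. In these coordinates, projection from one graph onto another is

$$
\iota_{X'}^*\iota_X=\mathrm{Id}+\frac{\varepsilon^2}{2}\big[X'^*X-X^*X'-(X'-X)^*(X'-X)\big]+O(\varepsilon^4).
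$$

Let $(\alpha,\beta)$ travel around the unit square from the origin, with $N$ equal steps on each side. The product of the corresponding projections acts on $q_{R,0}\Pi_k$ as

$$
\mathrm{Id}+\varepsilon^2\Big(\pm\Omega_j-\frac{B_1^*B_1+B_j^*B_j}{N}\Big)+o(\varepsilon^2),
$$

where the orientation determines the sign. Repeat the loop $\lfloor t/\varepsilon^2\rfloor$ times. Letting $R\to\infty$ and then $N\to\infty$ gives $e^{\pm t\Omega_j}P_{\Pi_k}\in\mathfrak S$ for $t>0$.

The same construction on $\Pi_{k+1}$ gives operators $\Omega_j^+\in\mathfrak g(\Pi_{k+1})$.

**Step 2: triangular structure.** Let $e_0,e_1,\dots$ be the orthonormal polynomials, and put $D=\operatorname{span}\{e_{k-1},e_k\}$. The operator $B_1$ has kernel $\Pi_{k-2}$ and maps $D$ bijectively onto $\Pi_{k+2}\ominus\Pi_k$. Thus $\operatorname{rank}\Omega_j\le4$. On $\Pi_{k-2}$, we have $\Omega_j=B_1^*B_j$, which takes values in $D$.

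If $j\ge2$ and $\deg p+2j\in\{k+1,k+2\}$, then $\Omega_jp\ne0$, whereas $\Omega_ip=0$ for $i<j$. This has two consequences.

- (i) No nonzero $p\in\Pi_{k-2}$ is annihilated by all $\Omega_j$.
- (ii) For $0\ne v\in D$, there are $p_2,\dots,p_6\in\Pi_{k-2}$ with $\Omega_jp_j=v$ and $\Omega_ip_j=0$ for $i<j$.

For (ii), take $p_j\in\operatorname{span}\{s^{k+1-2j},s^{k+2-2j}\}$. The matrix $(\langle\Omega_iv,p_j\rangle)$ is then triangular and invertible. Hence the projections of $\Omega_2v,\dots,\Omega_6v$ onto $\Pi_{k-2}$ are linearly independent.

**Step 3: decomposition.** Apply Step 2 at degree $k+1$. The compressions of $\Omega_2^+,\dots,\Omega_6^+$ to $\Pi_k$ have the form $e_k\wedge v_j$, with independent $v_j\in\Pi_{k-1}$. By Lemma 5(a, b), some subspace $E\ni e_k$ of dimension at least six satisfies $\mathfrak{so}(E)\subset\mathfrak g(\Pi_k)$. Choose such an $E$ to be maximal. By Lemma 5(c), every $\Omega_j$ preserves $E$, and hence also $E'=\Pi_k\ominus E$.

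Write $\Omega_j=e_k\wedge w_j+e_{k-1}\wedge w_j'$, and set $Q=P_{E'}$ and $v=Qe_{k-1}$. Then

$$
v\wedge Qw_j'=Q\Omega_jQ=\Omega_j-P_E\Omega_jP_E\in\mathfrak g(\Pi_k).
$$

If $v=0$, then $E'\subset\Pi_{k-2}$ and all $\Omega_j$ vanish on $E'$. Thus $E'=0$ by (i).

If $v\ne0$, a vector of $E'$ orthogonal to $v$ and all $Qw_j'$ is again zero by (i). These vectors therefore span $E'$, and Lemma 5(b) gives $\mathfrak{so}(E')\subset\mathfrak g(\Pi_k)$. Finally, apply (ii) to $e_{k-1}$. Since $\Omega_jQp_j=v$ and $\Omega_iQp_j=0$ for $i<j$, the five vectors $Qp_j$ are independent. ∎

### 3.3. Binary Masks Generate All Contractions

Assumption 4 is in force from now on. We first work on one hop interval $I=[0,a]$. For integers $m\ge0$, let $\Gamma_m\subset L^2(I)$ be spanned by $g(t)\cos2\pi mt$ and $g(t)\sin2\pi mt$. Let $\mathfrak S_I$ be the closed semigroup generated by $\mathrm{Id}$ and the projections $P_{\Gamma_m^\perp}$. Define

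$$
\widehat x(\xi)=\int_Ix(t)g(t)e^{-2\pi i\xi(t-a/2)}\,dt .
$$

Then $x\perp\Gamma_m$ if and only if $\widehat x(m)=0$.

We split the bins into two groups. One confines the signal to a polynomial space, and the other drives the loops. Selecting a subset of critical density from a harmonic frame is a familiar device [15].

Let $\lambda_n$ be a nearest integer to $n/a$, chosen so that $\lambda_{-n}=-\lambda_n$, and put $\Lambda=\{\lambda_n:n\in\mathbb Z\}$. Since $a<1$, these integers are distinct and $\mathbb M=\mathbb N\setminus\Lambda$ has bounded gaps. Set

$$
F(\xi)=i\xi\prod_{n\ge1}(1-\xi^2/\lambda_n^2),\qquad\langle\xi\rangle=2+|\xi| .
$$

For some integer $C_0$ and all $\xi\in\mathbb C\setminus\Lambda$,

$$
\langle\xi\rangle^{-C_0}\le\frac{|F(\xi)|e^{-\pi a|\operatorname{Im}\xi|}}{\min(1,\operatorname{dist}(\xi,\Lambda))}\le\langle\xi\rangle^{C_0}.
\tag{3}
$$

To verify this, compare $F$ with the product for $\sin\pi a\xi$, whose modulus is comparable to $e^{\pi a|\operatorname{Im}\xi|}\min(1,\operatorname{dist}(\xi,\mathbb Z/a))$. If $n\ne0$ and $|n-a\xi|\ge2$, both $(1-\xi/\lambda_n)/(1-a\xi/n)$ and its reciprocal are $1+O(|\xi|/(|n||n-a\xi|))$. These errors sum to $O(\log\langle\xi\rangle)$. Up to constants, the at most four remaining factors replace the distance to $\mathbb Z/a$ by the distance to $\Lambda$.

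We also need a norm estimate. Suppose that an entire function $\Phi$ is $O(\langle\xi\rangle^{-\kappa-2}e^{\pi a|\operatorname{Im}\xi|})$. By the Paley–Wiener theorem, it is the centered Fourier transform of some $f\in C^\kappa(\mathbb R)$ supported in $I$. Taylor's formula gives $|f(t)|\le t^\kappa\|f^{(\kappa)}\|_\infty$. By Assumption 4(2), $\Phi=\widehat x$ for $x=f/g$, with

$$
\|x\|\le C\sup_{\xi\in\mathbb R}\langle\xi\rangle^{\kappa+2}|\Phi(\xi)| .
\tag{4}
$$

The signal $x$ is real if $\Phi(-\xi)=\overline{\Phi(\xi)}$ on $\mathbb R$.

Put $N_0=C_0+\kappa+4$. For a finite symmetric set $T\subset\Lambda$ and $0\le k\le|T|-N_0$, define

$$
F_T(\xi)=\frac{F(\xi)}{\prod_{\lambda\in T}(i\xi-i\lambda)},\qquad
W(T,k)=\{x:\widehat x(\xi)=F_T(\xi)p(i\xi),\ p\in\Pi_k\}.
$$

By (3) and (4), every $p\in\Pi_k$ occurs. We thus identify $W(T,k)$ with $\Pi_k$.

**Lemma 8.** These spaces have the following properties.

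(a) Each $W(T,k)$ is accessible for $\mathfrak S_I$.

(b) Let $T_i=\Lambda\cap[-i,i]$. For fixed $N\ge N_0$, the spaces $W(T_i,|T_i|-N)$ increase and have dense union in $L^2(I)$.

(c) Each $W(T,k)$ is a limit of spaces $W(T',k)$ with $|T'|\to\infty$.

*Proof.* (a) The space $V=\{x:\widehat x=0\text{ on }\Lambda\setminus T\}$ is accessible and contains $W(T,k)$. For $x\in V$, the function $\widehat x/F_T$ is entire. By (3) and the maximum principle, it is a polynomial $p(i\xi)$ of degree at most $|T|+C_0$. Symmetry makes $p$ real.

We lower the degree one step at a time. Let $n>k$ be the largest degree occurring in $V$, and let $p_n$ be the coefficient of $s^n$. Define a positive semidefinite operator $Q$ on $V$ by $\langle Qx,x\rangle=p_n^2$.

By the Riemann–Lebesgue lemma, the two generators of $\Gamma_m$ are asymptotically orthogonal with equal norms. Also, $|p(im)|^2=m^{2n}(p_n^2+O(m^{-2})\|x\|^2)$. Consequently, as $m\to\infty$ in $\mathbb M$,

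$$
P_VP_{\Gamma_m}P_V=c_m(Q+o(1)),\qquad 0<c_m\to0 .
$$

It follows that $(P_VP_{\Gamma_m^\perp}P_V)^{\lfloor t/c_m\rfloor}\to e^{-tQ}P_V$. Letting $t\to\infty$ shows that $\{x\in V:p_n=0\}$ is accessible. Replace $V$ by this space and repeat.

(b) The transforms in these spaces are $F$ times rational functions that are $O(|\xi|^{-N})$ and have at most simple poles, all in $T_i$. The spaces are therefore nested.

The signals $x=f/g$ with $f\in C_c^\infty(0,a)$ are dense in $L^2(I)$. Fix one of them and a symmetric $T$ with $|T|\ge N$. By (3), $\widehat x/F_T$ decays faster than every power on circles of half-integer radius centered at zero. The residue theorem gives

$$
\widehat x(\xi)=\sum_{\lambda\in\Lambda\setminus T}\frac{\widehat x(\lambda)}{F_T'(\lambda)}\,\frac{F_T(\xi)}{\xi-\lambda}.
$$

The coefficients decay faster than every power of $\lambda$. For the functions $F_T/(\xi-\lambda)$, the supremum in (4) is bounded uniformly in $\lambda$, by the maximum principle near $\lambda$. The symmetric partial sums thus converge in norm and lie in the stated union.

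(c) Take $\Phi=F_Tp(i\xi)$ and $T'=T\cup\{\pm\lambda\}$, with $\lambda\in\Lambda$ large. On the real line,

$$
\lambda^2F_{T'}p(i\xi)-\Phi=\frac{\xi^2\Phi}{\lambda^2-\xi^2}=O\big(\lambda^{-1}\langle\xi\rangle^{-\kappa-2}\big),
$$

using the maximum principle near $\pm\lambda$. By (4), $W(T',k)\to W(T,k)$ as $\lambda\to\infty$. This step can be repeated any number of times with arbitrarily small total error. ∎

The remaining obstacle is the splitting in (2). We show that it can persist only when the window has a mirror symmetry.

**Proposition 9.** Under Assumption 4, $\mathfrak S_I$ contains every contraction on $L^2(I)$.

*Proof.* Put $k_i=|T_i|-N_0$ and $W_i'=W(T_i,k_i-2)$. The hyperplane $\Gamma_0^\perp$ is accessible. By Lemmas 5(e) and 8(b), it suffices to prove

$$
\mathfrak g(W_i')=\mathfrak{so}(W_i')\quad\text{for all large }i.
\tag{5}
$$

Suppose that (5) fails at an index $i$ with $k=k_i\ge11$, and write $W=W(T_i,k)\cong\Pi_k$. Lemma 7 applies to $W(T',k)$ when $|T'|$ is large, by Lemma 8(a) and because $F_{T'}$ has no zero in $\mathbb M$. By Lemma 8(c) and compactness, $W$ itself has a decomposition (2), with the same dimension bounds. Here $E'\ne0$, since otherwise compression would give (5). Put $\Sigma=P_E-P_{E'}$.

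For $u\ge0$, let $V_u=(1+us^2)\Pi_{k-2}\subset W$. Its projection is a continuous rational function of $u$. It therefore commutes with $\Sigma$ either for every $u$ or for only finitely many.

In the second case, take $u=m^{-2}$ with $m\in\mathbb M$ large. The space $V_u=W\cap\Gamma_m^\perp$ is accessible. The spaces $P_{V_u}E$ and $P_{V_u}E'$ span it, and each has dimension at least three. They are not orthogonal, because orthogonality would imply $P_{V_u}E\subset E$ and hence commutation. Lemma 5(a, d) gives $\mathfrak g(V_u)=\mathfrak{so}(V_u)$. Letting $m\to\infty$ yields (5), a contradiction.

Thus $\Sigma$ preserves every plane $W\ominus V_u$. Its trace on these planes lies in $\{0,\pm2\}$ and is constant by continuity. The planes span $W$, and $\Sigma\ne\pm\mathrm{Id}$ on $W$, so the trace is zero. In particular, $\Sigma$ acts as a reflection on $P_W\Gamma_m=W\ominus V_{m^{-2}}$ whenever $m\ge1$ and $F_{T_i}(m)\ne0$.

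Now suppose that (5) fails for infinitely many $i$. For each fixed $m$, we have $F_{T_i}(m)\ne0$ eventually, and $P_W\to\mathrm{Id}$ by Lemma 8(b). A diagonal subsequence gives reflections $\Sigma_m$ of the planes $\Gamma_m$, $m\ge1$, such that

$$
\langle\Sigma_mx,\Sigma_{m'}x'\rangle=\langle x,x'\rangle\qquad(x\in\Gamma_m,\ x'\in\Gamma_{m'}).
$$

Complexify, and put $\varphi_m=ge^{2\pi imt}|_I$. Its real and imaginary parts are asymptotically orthogonal with equal norms. Hence $\Sigma_m\varphi_m=\beta_m\overline{\varphi_m}+o(1)$ with $|\beta_m|=1$. For $c_j=\int_Ig^2e^{2\pi ijt}\,dt$, we obtain

$$
c_j=\langle\varphi_{m+j},\varphi_m\rangle=(\beta_{m+j}/\beta_m)\,c_{-j}+o(1)\qquad(m\to\infty).
$$

The integers $j$ for which $\beta_{m+j}/\beta_m$ converges form a subgroup of $\mathbb Z$. It contains every $j$ with $c_j\ne0$. On this subgroup the limit is a character, so it equals $e^{2\pi ijt_0}$ for some $t_0$. Therefore $c_j=e^{2\pi ijt_0}c_{-j}$ for every $j$.

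This says that $g^2\mathbf 1_I$, viewed on $\mathbb R/\mathbb Z$, is invariant under $t\mapsto t_0-t$. Its support is the proper arc $I$, so $t_0=a$ modulo one. Hence $g(t)=g(a-t)$ on $I$, contradicting Assumption 4(3). ∎

We now return to the whole line. Let $\Theta_{n,m,\infty}$ be the linear stage whose mask is zero at $(n,\pm m)$ and one elsewhere.

**Theorem 10.** Under Assumption 4, every contraction on $H$ is a strong limit of finite products of the stages $\Theta_{n,m,\infty}$.

*Proof.* Let $\mathfrak S$ be their closed semigroup; it contains $\mathrm{Id}$, the limit as $m\to\infty$. Put $\Gamma_{n,m}=\operatorname{span}\{\operatorname{Re}\gamma_{n,m},\operatorname{Im}\gamma_{n,m}\}$. Each stage is a positive semidefinite contraction with fixed space $\Gamma_{n,m}^\perp$. Its powers converge to the projection onto that space. Intersecting over all $m$ and all $n\ge n_0$ shows that $L^2(-\infty,n_0a)$ is accessible.

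Fix $n_0$. For $n\le n_0$, put $H_n=L^2(na,n_0a)$. Let $\mathfrak S_n$ consist of the contractions $A$ on $H_n$ such that

$$
\mathrm{Id}\oplus A\oplus0\in\mathfrak S
\quad\text{on}\quad L^2(-\infty,na)\oplus H_n\oplus L^2(n_0a,\infty).
$$

This is a closed semigroup with identity. We prove by downward induction that it contains all contractions. The case $n=n_0$ is trivial.

Write $H_n=C\oplus H_{n+1}$ with $C=L^2(na,(n+1)a)$. By induction, $\mathrm{Id}_C\oplus A\in\mathfrak S_n$ for every contraction $A$. Each $H_n\cap\Gamma_{n,m}^\perp$ is also accessible for $\mathfrak S_n$, because frame $n$ vanishes before $na$.

*Isolating the new interval.* Let $\Gamma'$ and $\Gamma''$ be the projections of $\Gamma_{n,m}$ onto $C$ and $H_{n+1}$. Intersecting $H_n\cap\Gamma_{n,m}^\perp$ with $H_n\ominus\Gamma''$ shows that $H_n\ominus(\Gamma'\oplus\Gamma'')$ is accessible. If $H_{n+1}\ne0$, conjugate its projection by $\mathrm{Id}_C\oplus U_i$, where the orthogonal operators $U_i$ tend weakly to zero. In either case, $H_n\ominus\Gamma'$ is accessible.

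The space $\Gamma'$ is a translate of $\Gamma_m$. Proposition 9 therefore gives $A\oplus\mathrm{Id}\in\mathfrak S_n$ for every contraction $A$ on $C$. This completes the step when $n=n_0-1$.

*Joining the intervals.* Otherwise, write $\gamma=P_{H_n}\gamma_{n,0}=\gamma'+\gamma''$ with $\gamma'\in C$ and $\gamma''\in H_{n+1}$. Both parts are nonzero because $a<\ell$. Let $P$ project onto the accessible hyperplane $\gamma^\perp\subset H_n$.

Take finite-dimensional spaces $E\subset C$ and $E'\subset H_{n+1}$, of dimension at least three, containing $\gamma'$ and $\gamma''$. The projection $P$ is injective on each, and $P\gamma'=-P\gamma''\ne0$. Lemma 5(a, d) gives $\mathfrak{so}(PE+PE')\subset\mathfrak g(\gamma^\perp)$. Since $E$ and $E'$ can be enlarged arbitrarily, $\mathfrak g(\gamma^\perp)=\mathfrak{so}(\gamma^\perp)$.

Conjugation by block-diagonal orthogonal operators tending weakly to zero produces hyperplanes with the same property whose projections tend to $\mathrm{Id}$. Lemma 5(e) completes the induction.

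Finally, for a contraction $A$ on $H$, the operators $\mathrm{Id}\oplus P_{H_n}AP_{H_n}\oplus0$ tend to $A$ as $n\to-\infty$ and $n_0\to\infty$. ∎

### 3.4. Universality of Threshold Cascades

As in [5], we move a finite sample to its targets in many small steps. Since biases are unavailable here, we control the Gram matrix of the sample.

**Theorem 11.** Under Assumption 4, the following are equivalent for $\mathcal F:H\to H$.

1. $\mathcal F$ is odd and nonexpansive.
2. $\mathcal F$ is a pointwise limit of LipsAM cascades.
3. For every compact $\mathcal K\subset H$ and $\eta>0$, some threshold cascade $\mathcal C$ satisfies $\sup_{x\in\mathcal K}\|\mathcal C(x)-\mathcal F(x)\|<\eta$.

*Proof.* The implications $3\Rightarrow2\Rightarrow1$ follow from separability and Section 2. Assume 1, and let $\mathfrak N$ be the closure of the threshold cascades. It is closed under composition. Letting $\tau\to\infty$ in (1) and applying Theorem 10 shows that it contains every contraction. Since $\|g\|^2=a$, orthogonal conjugation of the stages $\Theta_{0,0,\tau}$ gives

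$$
x\longmapsto x-a\operatorname{clip}_\tau(\langle x,u\rangle)\,u
\tag{6}
$$

as an element of $\mathfrak N$, for every unit vector $u$ and every $\tau\ge0$.

It suffices to approximate $\mathcal F$ on finitely many nonzero points $x_1,\dots,x_M$, with $x_i\ne\pm x_j$ for $i\ne j$. Shrink the targets $\mathcal F(x_i)$ slightly and then perturb them. This gives arbitrarily close, linearly independent targets $y_i$ with

$$
\|y_i\|<\|x_i\|,\qquad\|y_i\pm y_j\|<\|x_i\pm x_j\|\quad(i\ne j).
\tag{7}
$$

**Step 1: independent inputs.** Suppose that $\sum c_ix_i=0$ with $c\ne0$. Choose a unit vector $u$ outside their span such that the numbers $t_i=\langle x_i,u\rangle$ have distinct, nonzero, arbitrarily small absolute values. The functions $\tau\mapsto\operatorname{clip}_\tau(t_i)$ have different kinks, so $\sum c_i\operatorname{clip}_\tau(t_i)\ne0$ for some $\tau$.

Applying (6) destroys this linear relation and creates no new one. It moves $x_i$ by at most $|t_i|$. After finitely many such steps, the inputs are independent and (7) still holds.

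**Step 2: decomposition of the Gram deficit.** Let $K_x$ and $K_y$ be the Gram matrices, and put $\Delta=K_x-K_y$. Condition (7) reads

$$
\Delta_{ii}>0,\qquad2|\Delta_{ij}|<\Delta_{ii}+\Delta_{jj}\quad(i\ne j).
\tag{8}
$$

For $t\in\mathbb R^M$ with nonzero entries, put $S(t)=\sigma t^{\mathsf T}+t\sigma^{\mathsf T}$, where $\sigma=\operatorname{sign}(t)$. Let $t$ tend to the coordinate vector $e_i$ with arbitrary signs in the other entries, and take convex combinations. The closed convex cone generated by the $S(t)$ then contains $ve_i^{\mathsf T}+e_iv^{\mathsf T}$ whenever $v_i=1$ and $\|v\|_\infty\le1$.

Every symmetric matrix satisfying (8) belongs to this closed cone, because

$$
\Delta=\sum_i\frac{\Delta_{ii}}2\big(v^{(i)}e_i^{\mathsf T}+e_iv^{(i)\mathsf T}\big),\qquad
v^{(i)}_j=\frac{2\Delta_{ij}}{\Delta_{ii}+\Delta_{jj}}.
$$

Condition (8) is open, and a finite-dimensional convex set has the same interior as its closure. Hence $\Delta=\sum_{l=1}^JS(t^{(l)})$ for finitely many $t^{(l)}$ with nonzero entries.

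**Step 3: transport.** Take a compact neighborhood of the segment $[K_x,K_y]$ within the positive definite matrices. There is $\delta>0$ such that, for any sample with Gram matrix in this neighborhood and any $l$, some unit vector $u$ satisfies $\langle x_i,u\rangle=\delta t_i^{(l)}$ for all $i$. Indeed, the solution in the span has norm at most one for small $\delta$, and an orthogonal component can be added.

Apply (6) with this $u$ and $\tau=1/(a\delta N)$. For large $N$, every sample is clipped, and the Gram matrix changes by

$$
-S(t^{(l)})/N+O(N^{-2}).
$$

Cycle through $l=1,\dots,J$ a total of $N$ times. The Gram matrices remain within $O(1/N)$ of the segment and end at $K_y+O(1/N)$.

The linear map that sends the resulting samples to the $y_i$ and vanishes on their orthogonal complement therefore has norm $1+o(1)$. Divide it by its norm and append it. The resulting element of $\mathfrak N$ sends each $x_i$ to $y_i+o(1)$. ∎

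### 3.5. Sampled Signals

Let $x_\rho$ be obtained by averaging $x$ over the intervals of the grid $\mathbb Z/\rho$.

**Corollary 12.** Suppose that Assumption 4 holds and $a$ is rational. Let $\mathcal F$ be odd and nonexpansive, $\mathcal K\subset H$ compact, and $\eta>0$. There is one finite list of bins and thresholds whose digital cascade $\mathcal C_\rho$ satisfies

$$
\sup_{x\in\mathcal K}\|\mathcal C_\rho(x_\rho)-\mathcal F(x)\|<\eta
$$

at every sufficiently large compatible rate $\rho$.

*Proof.* Choose a cascade with error below $\eta/2$ by Theorem 11. It uses finitely many atoms. For large $\rho$, its digital stages are given by (1) with sampled atoms, and these converge to the original atoms in $L^2$. The stages therefore converge uniformly on bounded sets. Also, $x_\rho\to x$ uniformly on $\mathcal K$. ∎

By Example 3, the required rate must in general depend on the accuracy.

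## 4. Application to Speech Dereverberation and Plug-and-Play Methods

Consider recovering a clean signal $x$ from $y=h*x+\nu$. Suppose that $x$, the impulse response $h$, and the noise $\nu$ are independent, and that $x$ and $\nu$ have sign-symmetric distributions. Then $(x,y)$ and $(-x,-y)$ have the same law. For such data, restricting a Lipschitz estimator to amplitude operations does not increase the infimum of its error.

**Corollary 13.** Suppose that Assumption 4 holds, and let $\mathcal C$ range over threshold cascades.

(a) Let $(x,y)$ be a random pair in $H\times H$ with finite second moments and the same law as $(-x,-y)$. For every $L>0$,

$$
\inf_{\mathcal C}\mathbb E\|L\,\mathcal C(y)-x\|^2=\inf_{\mathrm{Lip}(\mathcal F)\le L}\mathbb E\|\mathcal F(y)-x\|^2 .
$$

(b) The mappings $(\mathrm{Id}+\mathcal C)/2$ are firmly nonexpansive, and they are dense among all odd firmly nonexpansive mappings of $H$.

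*Proof.* (a) Each $L\mathcal C$ is $L$-Lipschitz. Conversely, by symmetry and convexity, replacing $\mathcal F(y)$ by $(\mathcal F(y)-\mathcal F(-y))/2$ increases neither its risk nor its Lipschitz constant. Approximate this odd map, divided by $L$, using Theorem 11. Since $\|\mathcal C(y)\|\le\|y\|$, dominated convergence applies.

(b) A mapping $\mathcal D$ is firmly nonexpansive exactly when $2\mathcal D-\mathrm{Id}$ is nonexpansive. Apply Theorem 11 to $2\mathcal D-\mathrm{Id}$. ∎

Firm nonexpansiveness is the condition on the denoiser in the PnP framework of [3]. Part (b) provides an architecture that meets it for all thresholds and can approximate every odd denoiser that meets it.

## 5. Conclusion

For continuous-time STFTs satisfying Assumption 4, sign symmetry is the only restriction on the nonexpansive mappings that LipsAM cascades can approximate. Single-bin soft-thresholding suffices, and multiplying the stage-wise Lipschitz bounds gives the certificate one. The construction uses very high frequencies and frame-dependent thresholds, and it does not address training or efficiency. Bounding the depth and the sampling rate needed for a given accuracy remains open.
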